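# A short proof of strong duality for quadratically constrained minimum cross-entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing cross-entropy from a positive prior on a finite state space, under finitely many convex quadratic inequalities. The strong duality theorem of Fang and Rajasekera states that this problem is consistent exactly when its geometric dual has a finite supremum, and that the two values then agree. We prove it with one convergent subsequence and one derivative in a single variable. No constraint qualification is assumed, and no separation, minimax or multiplier theorem is used. The same argument converts every maximizing sequence of a finite-valued dual into a sequence tending to the primal optimum. We also show that an attainment claim in the original proof fails in general, and we recover the accompanying error estimate without it.

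*Key words:* Minimum cross-entropy, geometric programming, strong duality, log-convexity.

## 1. Introduction

The cross-entropy of a probability vector $q=(q_1,\dots,q_n)$ relative to a positive prior $p$ is $\sum_i q_i\log(q_i/p_i)$. A standard rule of inference selects the $q$ that minimizes this quantity subject to the available information. Zhang and Brockett [12] developed a duality theory for information given by convex quadratic inequalities.

Fang and Rajasekera [8] found a dual with a concave objective and linear constraints. Their main result, the strong duality theorem [8, Theorem 5], is reached in three stages: (1) the dual constraints are perturbed to make the objective differentiable; (2) a primal point is read off the Kuhn–Tucker conditions at a maximizer of the perturbed dual; (3) the perturbation is tuned to make the duality gap small. The maximizer needed in the second stage may fail to exist, as we show in Section 4.

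Other routes are known. Teboulle [11] simplified the theory of [12] by means of general convex duality. Dudík, Phillips and Schapire [6] treated entropy minimization under general convex constraints through Fenchel's theorem. One can also apply Fan's minimax theorem [7] to the middle expression of (8) below. Such derivations are brief because the quoted theorem performs the existence step. Proving that step takes further machinery. For instance, Calder's recent elementary minimax proof [3] minimizes an auxiliary double integral over compact sets. The penalty method [10, 1] requires a family of auxiliary problems, their optimality conditions, and a limit in the penalty parameter.

The proof given here solves no auxiliary problem and quotes no duality result. We write the exponential of the negative dual objective as a sum of $n$ log-convex terms. After scaling, these terms accumulate at a probability vector along any maximizing sequence. A single inequality then shows that this vector is both feasible and optimal.

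The ingredients have precedents. The closest is the work of Csiszár and Matúš [4, 5] on log-convex families and generalized maximum likelihood. They replace a missing maximizer by a limit of distributions and obtain inequalities of the form (15). Recovery of the primal solution as such a limit also appears in [6]. Moving from an optimum toward an arbitrary point and letting the step vanish is a classical device in minimax proofs; see [9]. Limits of normalized exponentials occur in the proof of Gordan's theorem in [2, Section 2.2]. Our contribution is to combine these ideas into a complete short proof, by placing the nonsmooth part of the dual objective inside the exponentials. (Except for [3] and [8], the descriptions of earlier proofs rest on abstracts and recollection.)

Section 2 states the two programs and proves weak duality. Section 3 proves the main theorem. Sections 4 and 5, which that proof does not need, treat the conversion formula, the perturbed dual and their computational use.

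## 2. The cross-entropy problem and its dual

Let $\Delta=\{q\in\mathbb R^n: q\ge 0,\ \sum_i q_i=1\}$, let $p_1,\dots,p_n>0$, and put $0\log 0=0$. For $k=1,\dots,r$, let $H_k=A_k^{\mathrm t}A_k$ be a positive semidefinite $n\times n$ matrix, $b_k\in\mathbb R^n$ and $c_k\in\mathbb R$.

**Program P**

$$\text{Min}\quad g(q)=\sum_{i=1}^n q_i\log(q_i/p_i)\tag{1}$$

$$\text{s.t.}\quad q\in\Delta,\qquad g_k(q)=\tfrac12\|A_kq\|^2+b_k^{\mathrm t}q+c_k\le 0,\quad k=1,\dots,r.\tag{2}$$

Program PGP of [8] is the same program written in the variable $x=(q,A_1q,b_1^{\mathrm t}q,\dots,A_rq,b_r^{\mathrm t}q)$.

The dual variable is $y=(z,u_1,\lambda_1,\dots,u_r,\lambda_r)$, where $z\in\mathbb R^n$, the vector $u_k$ has one entry for each row of $A_k$, and $\lambda_k\in\mathbb R$. In [8] these blocks are called $y^0$, $\bar y^k$ and $y_{]k[}$.

**Program DGP**

$$\text{Sup}\quad V(y)=h(y)-\log\sum_{i=1}^n p_ie^{z_i}\tag{3}$$

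$$\text{s.t.}\quad z+\sum_{k=1}^r\left(A_k^{\mathrm t}u_k+\lambda_kb_k\right)=0,\tag{4}$$

$$\lambda_k\ge0,\quad\text{and } u_k=0\text{ if }\lambda_k=0,\qquad k=1,\dots,r,\tag{5}$$

where, with the convention $0/0=0$,

$$h(y)=\sum_{k=1}^r\left(c_k\lambda_k-\frac{\|u_k\|^2}{2\lambda_k}\right).\tag{6}$$

Points with $\lambda_k=0$ and $u_k\ne0$ have value $-\infty$ in [8], so omitting them changes nothing.

Let $Y$ be the set defined by (4) and (5), and let $v=\sup_Y V$. The set $Y$ is convex and contains $0$, so $v>-\infty$. The function $h$ is concave on $Y$, because $-\|u_k\|^2/(2\lambda_k)=\min_\xi\left(\frac12\lambda_k\|\xi\|^2-u_k^{\mathrm t}\xi\right)$ is a minimum of linear functions of $y$.

We obtain weak duality essentially as in [8]. Let $q\in\Delta$ and $y\in Y$. Substituting (4) and completing the square gives

$$h(y)-z^{\mathrm t}q=\sum_{k=1}^r\lambda_kg_k(q)-\sum_{k=1}^r\frac{\|u_k-\lambda_kA_kq\|^2}{2\lambda_k}.\tag{7}$$

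By concavity of the logarithm,

$$\log\sum_i p_ie^{z_i}\ \ge\ \sum_{q_i>0}q_i\log\frac{p_ie^{z_i}}{q_i}\ =\ z^{\mathrm t}q-g(q).$$

Hence

$$V(y)\ \le\ g(q)+h(y)-z^{\mathrm t}q\ \le\ g(q)+\sum_{k=1}^r\lambda_kg_k(q).\tag{8}$$

The last sum is nonpositive for feasible $q$, which proves the following.

**Theorem 1.** *If $q$ is feasible for Program P and $y\in Y$, then $V(y)\le g(q)$.*

## 3. Existence theorem

We now prove [8, Theorem 5].

**Theorem 2.** *Program P is consistent if and only if the supremum $v$ of Program DGP is finite. In that case Program P has an optimal solution, and its value is $v$.*

**Proof.** By Theorem 1, it suffices to assume that $v$ is finite and to find a feasible $q$ with $g(q)\le v$. For $y\in Y$ put

$$w_i(y)=p_i\exp\bigl(z_i-h(y)+v\bigr),\qquad\text{so that}\qquad\sum_i w_i(y)=e^{v-V(y)}\ge1.\tag{9}$$

Choose $y^j\in Y$ with $V(y^j)\to v$. The positive vectors $w(y^j)$ have sums tending to $1$. Passing to a subsequence, we may assume that they converge to some $q\in\Delta$.

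Each $\log w_i$ is convex, since $h$ is concave. So for $y\in Y$ and $0<t<1$,

$$1\le\sum_i w_i\bigl((1-t)y^j+ty\bigr)\le\sum_i w_i(y^j)^{1-t}\,w_i(y)^t\ \xrightarrow[j\to\infty]{}\ \sum_{q_i>0}q_i\left(\frac{w_i(y)}{q_i}\right)^{t}.\tag{10}$$

The last sum is a smooth function of $t$ that equals $1$ at $t=0$. Its derivative there is therefore nonnegative:

$$0\le\sum_{q_i>0}q_i\log\frac{w_i(y)}{q_i}=v-g(q)-\bigl(h(y)-z^{\mathrm t}q\bigr).\tag{11}$$

Given any $\lambda\ge0$, take $u_k=\lambda_kA_kq$ and define $z$ by (4). Then $y\in Y$, the squares in (7) vanish, and (11) reads

$$g(q)+\sum_{k=1}^r\lambda_kg_k(q)\le v.\tag{12}$$

Letting one $\lambda_k\to\infty$ with the others fixed gives $g_k(q)\le0$, so $q$ is feasible. Taking $\lambda=0$ gives $g(q)\le v$. ∎

## 4. Dual-to-primal conversion

The conversion formula of [8, (39) and (42)] assigns to $y\in Y$ the probability vector

$$\pi_i(y)=\frac{p_ie^{z_i}}{\sum_{m=1}^n p_me^{z_m}},\qquad i=1,\dots,n.\tag{13}$$

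For $l=(l_1,\dots,l_r)\ge0$, let **Program DGP($l$)** be the problem of maximizing $V$ over $Y(l)=\{y\in Y:\lambda\ge l\}$, and let $v(l)$ be its supremum. For $l=0$ this is Program DGP. When all $l_k>0$ it is the perturbed dual of [8].

**Theorem 3.** *Suppose that Program P is consistent and $l\ge0$. Then*

$$v(l)=\min\Bigl\{g(q)+\sum_k l_kg_k(q): q\text{ feasible for Program P}\Bigr\}.\tag{14}$$

*The minimizer $q(l)$ is unique, and*

$$\sum_i q_i(l)\log\frac{q_i(l)}{\pi_i(y)}\le v(l)-V(y)\qquad\text{for all }y\in Y(l).\tag{15}$$

*Moreover, $\pi(y^j)\to q(l)$ along every maximizing sequence of Program DGP($l$). In particular, if that program has an optimal solution $y$, then $\pi(y)=q(l)$.*

**Proof.** The set $Y(l)$ is convex and nonempty (take $u_k=0$ and $\lambda=l$), and $v(l)\le v<\infty$. Take any maximizing sequence $y^j$ in $Y(l)$, define $w$ by (9) with $v(l)$ in place of $v$, and let $q$ be any limit point of $w(y^j)$.

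Steps (10) and (11) hold unchanged with $Y(l)$ and $v(l)$ in place of $Y$ and $v$. They give (12), with right side $v(l)$, for all $\lambda\ge l$. Thus $q$ is feasible and $g(q)+\sum_k l_kg_k(q)\le v(l)$. Conversely, (8) gives $v(l)\le g(q')+\sum_k l_kg_k(q')$ for every feasible $q'$. This proves (14), with $q$ as a minimizer.

The objective in (14) is strictly convex and the feasible set is convex, so the minimizer is unique. The bounded sequence $w(y^j)$ therefore has $q(l)$ as its only limit point, and converges to it. Since $w(y)=e^{v(l)-V(y)}\pi(y)$, we get $\pi(y^j)\to q(l)$, and the inequality in (11) becomes (15). For the last assertion, use a constant sequence. ∎

The dual suprema need not be attained.

**Example.** Let $n=2$, $r=1$, $p=(\frac12,\frac12)$ and $g_1(q)=\frac12q_1^2$, with $A_1=(1,0)$. The only feasible point is $(0,1)$, with value $\log2$. Equation (4) gives $z=(-u_1,0)$, so

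$$V(y)=\log2-\log(1+e^{-u_1})-\frac{u_1^2}{2\lambda_1}<\log 2 .$$

Along $u_1=j$, $\lambda_1=j^3$, this tends to $\log2$. Hence Program DGP($l$) has no optimal solution for any $l\ge0$.

So the claim in [8, Theorem 4] that a suitably perturbed dual has an optimal solution is false in general. Likewise, the word "attain" in [8, Theorem 5] can only mean, on the dual side, that the supremum equals the primal value. That equality is what the proof in [8] concludes.

The error estimate of [8, Theorem 4] remains valid with the same perturbation, once optimal solutions are replaced by nearly optimal ones. The calculation below adapts [8, (35)–(38)].

**Theorem 4.** *Suppose that $v\le U<\infty$. Let $y^+\in Y$ have all $\lambda_k^+>0$, let $\varepsilon>0$ and $0<\delta<1$, and put*

$$l=\theta\lambda^+,\qquad\theta=\frac{\delta\varepsilon}{U-V(y^+)+\varepsilon}.\tag{16}$$

*Then the feasible point $q(l)$ satisfies $0\le g(q(l))-V(y)\le\varepsilon$ for every $y\in Y(l)$ with $V(y)\ge v(l)-(1-\delta)\varepsilon$. In particular, $q(l)$ is $\varepsilon$-optimal for Program P.*

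**Proof.** Program P is consistent by Theorem 2. Write $q=q(l)$, $B=U-V(y^+)\ge0$ and $s=-\sum_k\lambda_k^+g_k(q)\ge0$. By (14), $g(q)-v(l)=\theta s$. By (8),

$$V(y^+)\le g(q)-s=v(l)-(1-\theta)s\le U-(1-\theta)s.$$

Since $0<\theta<1$, it follows that

$$g(q)-v(l)=\theta s\le\frac{\theta B}{1-\theta}=\frac{\delta\varepsilon B}{B+(1-\delta)\varepsilon}\le\delta\varepsilon.$$

Adding $v(l)-V(y)\le(1-\delta)\varepsilon$ gives the upper bound. The lower bound and $\varepsilon$-optimality follow from Theorem 1. ∎

## 5. Computational issues

For a consistent Program P, the procedure of [8] can now be stated without assuming that a dual maximizer exists.

*Step 1:* Fix $\varepsilon>0$, $0<\delta<1$, a finite bound $U\ge v$, and a tolerance $0<\eta\le(1-\delta)\varepsilon$.

*Step 2:* Define $y^+$ by $u_k^+=0$, $\lambda_k^+=1$ and (4). Compute $l$ from (16).

*Step 3:* Find $y\in Y(l)$ with $V(y)\ge v(l)-\eta$, and return $\pi(y)$.

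We add three observations.

1. Pinsker's inequality states that $\|q-q'\|_1^2\le2\sum_i q_i\log(q_i/q_i')$ for probability vectors $q,q'$. With (15), it places $\pi(y)$ within $\ell_1$-distance $\sqrt{2\eta}$ of the feasible, $\varepsilon$-optimal point $q(l)$. The vector $\pi(y)$ itself need not be feasible, and in the Example it never is.

2. If $y$ solves Program DGP($l$) exactly, then $\pi(y)=q(l)$ is feasible and $\varepsilon$-optimal. Stationarity of the Lagrangian in $z$ says that a multiplier vector for (4) equals $\pi(y)$. This recovers Theorems 6 and 7 of [8].

3. An exact solution exists if some $q^\circ\in\Delta$ has $g_k(q^\circ)<0$ for all $k$. Indeed, (7) and (8) give
$$V(y)\le g(q^\circ)+\sum_k\lambda_kg_k(q^\circ)-\sum_k\frac{\|u_k-\lambda_kA_kq^\circ\|^2}{2\lambda_k}.$$
A lower bound on $V(y)$ therefore bounds $\lambda$, then each $u_k$, and then $z$ by (4). Since all $l_k>0$, the set $Y(l)$ is closed and $V$ is continuous on it, so the supremum is attained. Under this extra hypothesis, [8, Theorem 4] holds as printed.

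## 6. Conclusion

Strong duality for Program P follows from weak duality and the log-convexity of the weights (9). Any limit point of these weights along a dual maximizing sequence is the primal optimum, whether or not the finite dual supremum is attained. Perturbing the dual remains useful for obtaining a smooth computational problem, but the duality proof does not need it.
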